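# GENERAL PROXIMAL-POINT ALGORITHM WITH RANDOM WEIGHTS: EXACT CONDITIONS FOR STRONG CONVERGENCE

Claude

*Autonomous unpublished manuscript*

We study the general proximal-point algorithm for a countable family of monotone operators with a common zero in a real Hilbert space. Its weights and resolvent parameters may be random and depend on the past, subject to a lower bound in conditional mean. For anchoring coefficients that tend to zero and have infinite sum, we find necessary and sufficient conditions for strong convergence, almost surely and in mean square, to hold for all such families and all parameters obeying the bound. The conditions are different in finite and in infinite dimension.

## 1. Introduction

Let $A$ be a set-valued operator in a real Hilbert space $H$ which is monotone, that is, $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. Its zeros are the fixed points of the resolvents $J_r^A=(I+rA)^{-1}$, $r>0$. If $A$ is maximal monotone and has a zero, and $\inf r_n>0$, then the proximal-point algorithm $x_{n+1}=J^A_{r_n}x_n$ converges weakly (Rockafellar [1]), but possibly not in norm (Güler [2]). Kamimura and Takahashi [3] and Xu [4] obtained norm convergence by adding an anchor $h$:

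$$x_{n+1}=\beta_nh+(1-\beta_n)J^A_{r_n}x_n .$$

The idea goes back to Halpern [5], as do the conditions

$$\{\beta_n\}\subset(0,1),\qquad \lim_{n\to\infty}\beta_n=0,\qquad \sum_{n=0}^\infty\beta_n=\infty. \tag{1.1}$$

More general anchoring steps, which select the solution of a variational inequality, are due to Moudafi [6], Yamada [7], Marino and Xu [8], and Tian [9].

For monotone operators $A_1,A_2,\dots$ with a common zero, Eslamian and Vahidi [10] considered the scheme

$$y_n=\alpha_{n,0}x_n+\sum_{i=1}^\infty\alpha_{n,i}J^{A_i}_{r_{n,i}}x_n,\qquad x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)y_n, \tag{1.2}$$

with $r_{n,i}=r_n$, a contraction $f$, and a strongly positive linear operator $B$. Their Theorem 3.1 gives strong convergence when the parameters satisfy (1.1) and

$$\liminf_{n\to\infty}r_n>0,\qquad \liminf_{n\to\infty}\alpha_{n,0}\alpha_{n,i}>0\quad(i\ge1). \tag{1.3}$$

Each step of their method evaluates infinitely many resolvents. Other deterministic sufficient conditions, covering countable families or intermittent use of the operators, can be found in [11–13].

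It is natural to sample the operators instead. Random iterations without an anchor are studied in [14]. Random constraint projections for variational inequalities are analyzed in [15, 16], in Euclidean space and under regularity assumptions on the constraints. Iiduka [17] proved mean-square convergence of Halpern's method for a mapping estimated from batches of growing size. Madariaga [18] proved almost sure and mean-square strong convergence, under independent identically distributed sampling, for a different algorithm, namely Haugazeau's best approximation method.

In this paper, the parameters $\alpha_{n,i}$ and $r_{n,i}$ of (1.2) may be random and may depend on the past $\mathcal F_n$. Given any sequence $q=\{q_n\}\subset[0,1]$, we replace (1.3) by the requirement that, for every $i\ge1$, there are nonrandom $c_i>0$ and $N_i$ with

$$\mathbb E\big[\alpha_{n,i}\min\{1,r_{n,i}\}^2\,\big|\,\mathcal F_n\big]\ge c_iq_n\qquad(n\ge N_i). \tag{1.4}$$

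Assuming (1.1), Theorem 3.1 determines exactly which pairs $\{\beta_n\},\{q_n\}$ guarantee strong convergence, almost surely or in mean square, for all families with a common zero and all parameters satisfying (1.4). Necessity thus refers to this whole class and not to an individual choice of weights. No monotonicity of the two sequences and no error bound for the family are needed. To our knowledge, these criteria are new. They have the following consequences.

- The condition $q_n/\beta_n\to\infty$ gives mean-square convergence. The theorem of [10] is contained in the nonrandom case with $q_n\equiv1$.
- The condition $q_n/(\beta_n\log\sum_{j<n}\beta_j)\to\infty$ gives almost sure convergence. It is necessary when $q_n/\beta_n$ is nondecreasing.
- One resolvent per step suffices, if the indices are drawn independently from a fixed law of full support and $\inf r_n>0$. Mean-square convergence then needs only (1.1). For nonincreasing $\beta_n$, almost sure convergence holds for all families exactly when $\beta_n\log n\to0$.
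- For some $\{\beta_n\}$ and some sampling law, this method converges almost surely for all problems in finite dimension, but diverges almost surely for a problem in infinite dimension.

Several of our tools have a history. The time scale $\sum\beta_n$ and the sufficient condition $\beta_n=o(1/\log n)$ are familiar in stochastic approximation [19]. Lemma 2.2 uses a standard exponential supermartingale (cf. [20]). Lemma 2.4 turns a vector by many nearby projections, a device also used in [21]. The quantity (2.1) is analogous to the capacities in Molchanov's criterion for discreteness of the spectrum (see [22]).

## 2. Preliminaries

We denote weak convergence by $\rightharpoonup$ and the metric projection onto a nonempty closed convex set $C$ by $P_C$. The normal cone operator of $C$ is maximal monotone, and all its resolvents equal $P_C$.

**Lemma 2.1.** *Let $A$ be monotone and let $K$ be a closed convex set with $K\subset\operatorname{ran}(I+rA)$ for all $r>0$. Write $J_r=J_r^A$.*

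*(i) For $x,y\in K$,*
$$\|J_rx-J_ry\|^2+\|(x-J_rx)-(y-J_ry)\|^2\le\|x-y\|^2 .$$
*The set of fixed points of $J_r$ in $K$ is $K\cap A^{-1}(0)$, and it is closed and convex.*

*(ii) If $v_m\in K$, $v_m\rightharpoonup v$, and $v_m-J_1v_m\to0$, then $0\in Av$.*

*(iii) The map $(r,x)\mapsto J_rx$ is continuous on $(0,\infty)\times K$, and $\|x-J_rx\|\ge\min\{1,r\}\|x-J_1x\|$.*

**Proof.** For (i) and (ii), see [23, Chapters 4 and 23]. For (iii), put $v=x-J_rx$ and $w=x-J_sx$. Monotonicity gives $\langle v/r-w/s,w-v\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$\|v-w\|\le|1-r/s|\,\|w\|,\qquad (\|v\|-\|w\|)\big(\|v\|/r-\|w\|/s\big)\le0 .$$

The first inequality and (i) give continuity. The second, with $s=1$, places $\|v\|$ between $\|w\|$ and $r\|w\|$. ∎

From now on, $\{\beta_n\}$ is a nonrandom sequence satisfying (1.1), and $\{q_n\}\subset[0,1]$ is nonrandom. For a finite set $S$ of indices, let $\beta(S)=\sum_{n\in S}\beta_n$ and $q(S)=\sum_{n\in S}q_n$. Put

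$$t_n=\sum_{j<n}\beta_j,\qquad W_k=\{n:\ k\le t_n<k+1\}=\{n_k,\dots,n_{k+1}-1\},\qquad \beta_k^*=\max_{n\in W_k}\beta_n .$$

The *windows* $W_k$, $k\ge0$, are finite and nonempty. Moreover, $\beta(W_k)\le2$, $\beta(W_k)\to1$, and $\beta_k^*\to0$.

For $p\in\{1,2\}$, let

$$V_k^p(u)=\sum_{n=n_k}^{n_{k+1}-2}|u_{n+1}-u_n|^p,\qquad U_k^p=\big\{u\colon W_k\to[0,1]\ :\ V_k^p(u)\le1\big\}.$$

Our criteria are expressed through the values of the finite-dimensional convex programs

$$\Lambda_k^p(\varepsilon)=\inf\Big\{\sum_{n\in W_k}q_nu_n\ :\ u\in U_k^p,\ \sum_{n\in W_k}\beta_nu_n\ge\varepsilon\Big\},\qquad\varepsilon>0, \tag{2.1}$$

where $\inf\varnothing=\infty$. These values are nondecreasing in $\varepsilon$. If $\varepsilon\le\beta(W_k)$, then the constant $u=\varepsilon/\beta(W_k)$ is feasible, the infimum is attained, and

$$\varepsilon\min_{n\in W_k}\frac{q_n}{\beta_n}\le\Lambda_k^p(\varepsilon)\le\varepsilon\max_{n\in W_k}\frac{q_n}{\beta_n}. \tag{2.2}$$

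The left inequality holds for every $\varepsilon>0$.

Let $\{\mathcal F_n\}$ be a filtration of a probability space.

**Lemma 2.2.** *Let $\phi_n\ge0$ be $\mathcal F_n$-measurable and let $D_n\ge0$ be $\mathcal F_{n+1}$-measurable. Suppose that there are constants $M\ge1$ and $c>0$ such that, for all large $k$ and all $n\in W_k$, almost surely*

$$\phi_n\le M,\qquad V_k^p(\phi)\le M,\qquad\sum_{j\in W_k}D_j\le M,\qquad\mathbb E[D_n\mid\mathcal F_n]\ge cq_n\phi_n .$$

*Then for every $\sigma>0$ there is $\varepsilon>0$ such that, for all large $k$,*

$$\mathbb P\Big(\sum_{n\in W_k}\beta_n\phi_n\ge\sigma\Big)\le e^{1-\Lambda_k^p(\varepsilon)} .$$

**Proof.** Put $\kappa=\min\{1,c/2\}$, $u_n=\kappa\phi_n/M$, and $\xi_n=D_n/M$. Then $u\in U_k^p$ and $\sum_{W_k}\xi_n\le1$. Since $e^{-s}\le1-s/2$ on $[0,1]$,

$$\mathbb E[e^{-\xi_n}\mid\mathcal F_n]\le1-q_nu_n\le e^{-q_nu_n}.$$

Successive conditioning gives $\mathbb E\exp\sum_{W_k}(q_nu_n-\xi_n)\le1$, and therefore $\mathbb E\exp\sum_{W_k}q_nu_n\le e$.

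Let $\varepsilon=\kappa\sigma/M$. On the event in the statement, $u$ is feasible in (2.1), so that $\sum_{W_k}q_nu_n\ge\Lambda_k^p(\varepsilon)$. Markov's inequality completes the proof. ∎

**Lemma 2.3.** *Let $0<\varepsilon\le1$, $u\in U_k^1$, and $\sum_{W_k}\beta_nu_n\ge\varepsilon$. Then there is an interval of integers $S\subset W_k$ such that $\beta(S)\ge\varepsilon^2/10$ and $u>\varepsilon/8$ on $S$.*

**Proof.** Since $\beta(W_k)\le2$, we have $\beta(\{u>\varepsilon/4\})\ge\varepsilon/2$. Consider the maximal intervals of $\{u>\varepsilon/8\}$ that meet $\{u>\varepsilon/4\}$. Passing from the maximum of $u$ on one of them to its maximum on the next contributes at least $\varepsilon/4$ to $V_k^1(u)$. Hence there are at most $1+4/\varepsilon\le5/\varepsilon$ such intervals, and one of them has $\beta(S)\ge\varepsilon^2/10$. ∎

For the last lemma, let $h,h_0,h_1,\dots$ be orthonormal vectors in $H$. For an integer $s\ge0$ and $\theta\in[0,1]$, let $Q_{s,\theta}$ be the orthogonal projection onto the hyperplane $\{(\cos\theta)h-(\sin\theta)h_s\}^\perp$.

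**Lemma 2.4.** *Let $x_0=0$ and $x_{n+1}=\beta_nh+(1-\beta_n)T_nx_n$, where each $T_n$ is one of the projections $Q_{s,\theta}$. Then $\langle x_n,h_s\rangle\ge0$ for all $n$ and $s$.*

*Further, let $0<\delta\le1$ and let $k$ satisfy $\beta_k^*+\sqrt{2\beta_k^*}\le\delta/2$. Let $(\theta_n)\in U_k^2$ satisfy $\sum_{W_k}\beta_n\theta_n\ge\delta$. Suppose that there is $s$ such that, for every $n\in W_k$, either*

*(i) $T_n=Q_{s,\theta_n}$, or*

*(ii) $\theta_n=0$ and $T_n=Q_{s',\theta'}$ for some $s'\ne s$ and some $\theta'$.*

*Then $\langle x_{n_{k+1}},h_s\rangle\ge e^{-5}\delta/16$.*

**Proof.** Let $\mathcal C$ be the cone of finite nonnegative combinations of $h,h_0,h_1,\dots$. The projection $Q_{s,\theta}$ replaces the component of $x$ in $\operatorname{span}\{h,h_s\}$ by $\langle x,v\rangle v$, where $v=(\sin\theta)h+(\cos\theta)h_s\in\mathcal C$, and it preserves the orthogonal component. Thus it maps $\mathcal C$ into itself, and all $x_n$ and $T_nx_n$ belong to $\mathcal C$.

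For $n\in W_k$, put $v_n=(\sin\theta_n)h+(\cos\theta_n)h_s$ and $\rho_n=\langle x_n,v_n\rangle\ge0$. Then

$$T_nx_n-\rho_nv_n\in\mathcal C. \tag{2.3}$$

In case (i), this follows from the description of $Q_{s,\theta}$. In case (ii), it holds because $v_n=h_s$ and $T_n$ preserves the $h_s$-coordinate.

Let $\nu=n_{k+1}-1$. Inner products of elements of $\mathcal C$ are nonnegative, so (2.3) gives

$$\rho_{n+1}\ge(1-\beta_n)\cos(\theta_{n+1}-\theta_n)\,\rho_n+\beta_n\sin\theta_{n+1}\qquad(n_k\le n<\nu).$$

We have $1-t\ge e^{-2t}$ on $[0,1/2]$, while $\cos t\ge e^{-t^2}$ and $\sin t\ge t/2$ on $[0,1]$. Hence the product of all the coefficients of $\rho_n$ is at least $e^{-4}e^{-1}$, and

$$\rho_\nu\ge\frac{e^{-5}}2\sum_{n=n_k}^{\nu-1}\beta_n\theta_{n+1}\ge\frac{e^{-5}}2\Big(\delta-\beta_\nu-\Big(\sum_{n\in W_k}\beta_n^2\Big)^{1/2}\Big)\ge\frac{e^{-5}\delta}4 .$$

The second inequality uses the Cauchy–Schwarz inequality and $V_k^2(\theta)\le1$. Finally, (2.3) yields $\langle x_{\nu+1},h_s\rangle\ge(1-\beta_\nu)\rho_\nu\cos\theta_\nu\ge\rho_\nu/4$. ∎

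## 3. Main Result

A *problem in $H$* consists of the following nonrandom data:

- monotone operators $A_i$, $i\ge1$, with $Z=\bigcap_iA_i^{-1}(0)\ne\varnothing$, and a closed convex set $K$ with $Z\subset K\subset\operatorname{ran}(I+rA_i)$ for all $i$ and all $r>0$;
- an $L$-Lipschitz map $B\colon H\to H$ with $\langle Bx-By,x-y\rangle\ge\overline\gamma\|x-y\|^2$, a $b$-Lipschitz map $f\colon K\to H$, and a number $\gamma>0$ with $\mu:=\overline\gamma-\gamma b>0$;
- a starting point $x_0\in K$.

The set $Z$ is closed and convex, and $F=B-\gamma f$ is Lipschitz and $\mu$-strongly monotone. Hence there is a unique $z\in Z$ with

$$\langle Fz,x-z\rangle\ge0\qquad\forall x\in Z. \tag{3.1}$$

The parameters of (1.2) are called *$q$-admissible* if $\alpha_{n,i}\ge0$ and $r_{n,i}>0$ are $\mathcal F_{n+1}$-measurable, $\sum_{i\ge0}\alpha_{n,i}=1$, and (1.4) holds.

It is always understood that the iterates remain in $K$. This is also needed in [10] for $f(x_n)$ to be defined, and it is automatic for maximal monotone operators with $K=H$. The series in (1.2) converges because $\|J_r^{A_i}x-z\|\le\|x-z\|$. By Lemma 2.1(iii), $x_n$ is strongly $\mathcal F_n$-measurable.

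**Theorem 3.1.** *Let $H\ne\{0\}$ be a real Hilbert space, let $\{\beta_n\}$ satisfy (1.1), and let $\{q_n\}\subset[0,1]$. Put $p=1$ if $\dim H<\infty$ and $p=2$ if $\dim H=\infty$. Let $\{x_n\}$ be generated by (1.2), and let $z$ solve (3.1).*

*(a) We have $\|x_n-z\|\to0$ almost surely for every problem in $H$ and all $q$-admissible parameters if and only if*

$$\sum_{k=0}^\infty e^{-\Lambda_k^p(\varepsilon)}<\infty\qquad\forall\varepsilon>0. \tag{3.2}$$

*(b) We have $\mathbb E\|x_n-z\|^2\to0$ for every problem in $H$ and all $q$-admissible parameters if and only if*

$$\lim_{k\to\infty}\Lambda_k^p(\varepsilon)=\infty\qquad\forall\varepsilon>0. \tag{3.3}$$

*This equivalence remains true if only nonrandom parameters are considered.*

*(c) For every problem in $H$, all $q$-admissible parameters, and every $\eta>0$, there are $\varepsilon>0$ and $\ell\in\mathbb N$ such that, for all large $k$,*

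$$\mathbb P\Big(\max_{n\in W_k}\|x_n-z\|\ge\eta\Big)\le\sum_{j=k-\ell}^ke^{1-\Lambda_j^p(\varepsilon)} .$$

**Proof.** We first prove (c), which implies sufficiency in (a) and (b). All constants below are nonrandom.

*Step 1. Pathwise estimates.* Put

$$a_n=\|x_n-z\|^2,\qquad D_n=\sum_{i\ge1}\alpha_{n,i}\big\|x_n-J^{A_i}_{r_{n,i}}x_n\big\|^2 .$$

Lemma 2.1(i) and the convexity of the squared norm give

$$\|y_n-w\|^2\le\|x_n-w\|^2-D_n\quad(w\in Z),\qquad\|y_n-x_n\|^2\le D_n. \tag{3.4}$$

The map $I-\beta_nB$ is Lipschitz with constant $(1-2\overline\gamma\beta_n+L^2\beta_n^2)^{1/2}\le1-\overline\gamma\beta_n+L^2\beta_n^2/2$. From the identity

$$x_{n+1}-z=(I-\beta_nB)y_n-(I-\beta_nB)z+\beta_n\gamma\big(f(x_n)-f(z)\big)-\beta_nFz$$

we therefore obtain

$$\|x_{n+1}-z\|\le\big(1-\mu\beta_n+L^2\beta_n^2/2\big)\|x_n-z\|+\beta_n\|Fz\| .$$

For large $n$, the right-hand side is at most $\max\{\|x_n-z\|,2\|Fz\|/\mu\}$. Hence there is a constant $R$ with $\|y_n-z\|\le\|x_n-z\|\le R$ for all $n$. Consequently, the vectors $g_n=By_n-\gamma f(x_n)$ satisfy $\|g_n\|\le G$ for some constant $G$.

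Since $x_{n+1}=y_n-\beta_ng_n$, (3.4) gives

$$a_{n+1}\le a_n-D_n-2\beta_n\langle g_n,y_n-z\rangle+G^2\beta_n^2. \tag{3.5}$$

Summing over a window and using (3.4) once more, we get

$$\sum_{n\in W_k}D_n\le M_0:=R^2+4GR+2G^2,\qquad\sum_{n\in W_k}\|x_{n+1}-x_n\|^2\le2M_0+4G^2. \tag{3.6}$$

Next,

$$\begin{aligned}\langle g_n,y_n-z\rangle&=\langle Fx_n,x_n-z\rangle+\langle By_n-Bx_n,x_n-z\rangle+\langle g_n,y_n-x_n\rangle\\&\ge\mu a_n+\langle Fz,x_n-z\rangle-(LR+G)\sqrt{D_n}.\end{aligned}$$

We insert this into (3.5) and use $2\beta_n(LR+G)\sqrt{D_n}\le D_n+(LR+G)^2\beta_n^2$. With $M_1=G^2+(LR+G)^2$, the result is

$$a_{n+1}\le e^{-2\mu\beta_n}a_n+2\beta_n\langle Fz,z-x_n\rangle+M_1\beta_n^2. \tag{3.7}$$

*Step 2. A function with bounded variation along the iterates.* Define

$$\psi(x)=\begin{cases}\|Fz\|\operatorname{dist}(x,Z),&p=1,\\ \langle Fz,z-x\rangle,&p=2.\end{cases}$$

By (3.1), $\langle Fz,z-x\rangle\le\langle Fz,P_Zx-x\rangle$. Thus, in both cases, $\langle Fz,z-x\rangle\le\psi(x)$ on $H$ and $\psi\le0$ on $Z$. The function $\psi$ is $\|Fz\|$-Lipschitz and vanishes at $z$. It is also weakly continuous; for $p=1$, this is where $\dim H<\infty$ is used.

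The sums $\sum_{n\in W_k}|\psi(x_{n+1})-\psi(x_n)|^p$ are bounded by a constant. For $p=2$, this follows from (3.6). For $p=1$, put $d_n=\operatorname{dist}(x_n,Z)\le R$. By (3.4), $d_{n+1}-d_n\le G\beta_n$. Since $|t|=2t^+-t$, it follows that $\sum_{W_k}|d_{n+1}-d_n|\le4G+R$.

Fix $\sigma>0$ and set

$$\phi_n=(\psi(x_n)-\sigma)^+,\qquad\phi_{n,i}=\|x_n-J_1^{A_i}x_n\|^2 .$$

Then $\phi_n\le R\|Fz\|$, and $V_k^p(\phi)$ is bounded by a constant.

We claim that there is $m\ge1$ such that

$$x\in K,\quad\|x-z\|\le R,\quad\psi(x)\ge\sigma\quad\Longrightarrow\quad\sum_{i=1}^m\|x-J_1^{A_i}x\|^2\ge\frac1m .$$

Otherwise, choose a counterexample $v_m$ for each $m$. A subsequence converges weakly to some $v$, and $v\in Z$ by Lemma 2.1(ii). Weak continuity gives $\psi(v)\ge\sigma$, which contradicts $\psi\le0$ on $Z$. This proves the claim. With $C=1+mR\|Fz\|$, it yields

$$\phi_n\le C\sum_{i=1}^m\phi_{n,i}. \tag{3.8}$$

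*Step 3. The probability estimate.* By Lemma 2.1(iii), (1.4), and (3.8), for all large $n$,

$$\mathbb E[D_n\mid\mathcal F_n]\ge\sum_{i=1}^mc_iq_n\phi_{n,i}\ge\frac{\min_{i\le m}c_i}{C}\,q_n\phi_n .$$

Together with (3.6) and Step 2, this verifies the hypotheses of Lemma 2.2. Hence there is $\varepsilon>0$ such that the events $E_k=\{\sum_{W_k}\beta_n\phi_n\ge\sigma\}$ satisfy

$$\mathbb P(E_k)\le e^{1-\Lambda_k^p(\varepsilon)}\quad\text{for all large }k. \tag{3.9}$$

Let $k$ be so large that $\beta(W_k)\ge1/2$ and $2M_1\beta_k^*\le\sigma$. Outside $E_k$, we have $\sum_{W_k}\beta_n\psi(x_n)^+\le3\sigma$. Then (3.7) implies

$$a_{n_{k+1}}\le e^{-\mu}a_{n_k}+7\sigma,\qquad\max_{n\in W_k}a_n\le a_{n_k}+7\sigma .$$

Therefore, for fixed $\ell$ and all large $k$,

$$\max_{n\in W_k}a_n\le e^{-\mu\ell}R^2+\frac{14\sigma}{1-e^{-\mu}}\qquad\text{outside }E_{k-\ell}\cup\dots\cup E_k. \tag{3.10}$$

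Choose $\ell$ and $\sigma$ so that this bound is less than $\eta^2$. Then (3.9) proves (c).

Under (3.2), assertion (c) and the Borel–Cantelli lemma give almost sure convergence. Under (3.3), it gives convergence in probability, and hence in mean square because $a_n\le R^2$.

*Step 4. Necessity.* By monotonicity in $\varepsilon$, it suffices to consider a fixed $\varepsilon\in(0,1/2]$. Choose $k_0\ge1$ with $\beta(W_k)\ge1/2$ for $k\ge k_0$. On each such window, fix a minimizer $u$ in (2.1).

Take $K=H$, $B=I$, $\gamma=1$, $x_0=0$, and $f\equiv h$, where $\|h\|=1$. Let $r_{n,i}=1$ and $\alpha_{n,i}=\mathbf 1_{\{i_n=i\}}$, where the indices $i_n\ge0$ are independent and $\mathcal F_n$ is generated by $i_0,\dots,i_{n-1}$.

We shall choose the operators and the laws of $i_n$ so that all resolvents are linear projections, $z=0$, and the parameters are $q$-admissible. We shall also find $\eta>0$, independent events $\Gamma_k$, nonrandom times $\nu_k\to\infty$, and nonrandom unit vectors $w_k$ such that, for all large $k$,

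$$\mathbb P(\Gamma_k)\ge e^{-\Lambda_k^p(\varepsilon)},\qquad\langle x_{\nu_k},w_k\rangle\ge\eta\,\mathbf 1_{\Gamma_k}. \tag{3.11}$$

This will finish the proof. Indeed, if the series in (3.2) diverges, the second Borel–Cantelli lemma gives $\limsup\|x_n-z\|\ge\eta$ almost surely.

Further, by linearity and independence, $\{\mathbb Ex_n\}$ is the sequence generated by (1.2) with the nonrandom weights $\mathbb P(i_n=i)$, which are also $q$-admissible. By (3.11),

$$\|\mathbb Ex_{\nu_k}\|\ge\eta e^{-\Lambda_k^p(\varepsilon)} .$$

So this nonrandom sequence does not converge to $z$ if $\Lambda_k^p(\varepsilon)\not\to\infty$.

**Case 1: $p=1$.** Let every $A_i$ be the normal cone operator of $\{h\}^\perp$. Then $Z=\{h\}^\perp$ and $z=0$. Fix any $c\in(0,\varepsilon/16]$ and put

$$\mathbb P(i_n=i)=c2^{-i}q_n\quad(i\ge1),\qquad\mathbb P(i_n=0)=1-cq_n .$$

Then (1.4) holds. We have $x_n=\rho_nh$ with $0\le\rho_n\le1$, and $1-\rho_{n+1}=(1-\beta_n)(1-\rho_n)$ whenever $i_n=0$.

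For $k\ge k_0$, Lemma 2.3 provides an interval $S_k\subset W_k$ with $\beta(S_k)\ge\varepsilon^2/10$ and $q(S_k)\le8\Lambda_k^1(\varepsilon)/\varepsilon$. Let $\Gamma_k$ be the event that $i_n=0$ for all $n\in S_k$. Then

$$\mathbb P(\Gamma_k)=\prod_{n\in S_k}(1-cq_n)\ge e^{-2cq(S_k)}\ge e^{-\Lambda_k^1(\varepsilon)} .$$

Thus (3.11) holds with $\nu_k=1+\max S_k$, $w_k=h$, and $\eta=1-e^{-\varepsilon^2/10}$.

**Case 2: $p=2$.** Extend $h$ to an orthonormal sequence $h,h_0,h_1,\dots$. Put $\theta_n=0$ for $n<n_{k_0}$ and $\theta_n=(u_n-\varepsilon/4)^+$ otherwise. Let $S_k=\{n\in W_k:\theta_n>0\}$. For $k\ge k_0$,

$$(\theta_n)_{n\in W_k}\in U_k^2,\qquad\sum_{n\in W_k}\beta_n\theta_n\ge\frac\varepsilon2,\qquad q(S_k)\le\frac4\varepsilon\Lambda_k^2(\varepsilon).$$

For every $k\ge0$ and $n\in W_k$, let $A_{n+1}$ be the normal cone operator with resolvent $Q_{k,\theta_n}$. Since $\theta_0=0$, the set $Z$ is a subspace of $\{h\}^\perp$, and so $z=0$.

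With $c=\varepsilon/8$, define, for $n\in W_k$,

$$\mathbb P(i_n=i)=c2^{-i}q_n\qquad(1\le i\le n_k),$$

and assign the remaining probability to $i_n=n+1$. Then (1.4) holds because $n_k\to\infty$. Let $\Gamma_k$ be the event that $i_n=n+1$ for all $n\in S_k$. As before,

$$\mathbb P(\Gamma_k)\ge e^{-2cq(S_k)}\ge e^{-\Lambda_k^2(\varepsilon)} .$$

The resolvents with indices $i\le n_k$ have the form $Q_{s',\theta'}$ with $s'<k$. Hence, on $\Gamma_k$ and for large $k$, Lemma 2.4 applies with $s=k$ and $\delta=\varepsilon/2$. Together with the nonnegativity asserted in that lemma, this gives (3.11) with $\nu_k=n_{k+1}$, $w_k=h_k$, and $\eta=e^{-5}\varepsilon/32$. ∎

With $p=2$, the conditions remain sufficient when each operator has its own lower bound.

**Theorem 3.2.** *Consider a problem in any real Hilbert space and assume (1.1). In the definition of admissibility, replace $q_n$ in (1.4) by nonrandom numbers $q_{n,i}\in[0,1]$. If each sequence $\{q_{n,i}\}_{n\ge0}$ satisfies (3.2) with $p=2$, then $x_n\to z$ almost surely. If each satisfies (3.3) with $p=2$, then $x_n\to z$ in mean square.*

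**Proof.** Use $\psi(x)=\langle Fz,z-x\rangle$. The estimates (3.6), (3.8), and (3.10) do not depend on (1.4) or on the dimension. Since $I-J_1^{A_i}$ is nonexpansive and vanishes at $z$,

$$\phi_{n,i}\le R^2,\qquad|\phi_{n+1,i}-\phi_{n,i}|\le2R\|x_{n+1}-x_n\| .$$

Also, $\mathbb E[D_n\mid\mathcal F_n]\ge c_iq_{n,i}\phi_{n,i}$ for large $n$. Lemma 2.2, applied for each $i$, shows that $\sum_{W_k}\beta_n\phi_{n,i}\to0$, almost surely in the first case and in probability in the second.

By (3.8), for every $\sigma>0$, almost surely only finitely many $E_k$ occur in the first case, and $\mathbb P(E_k)\to0$ in the second. The assertions follow from (3.10) and $a_n\le R^2$. ∎

Theorem 3.2 includes intermittent controls. Suppose that $\{q_{n,i}\}_n$ is the indicator of a set meeting every interval of $l_i$ consecutive integers, and let $k$ be large. Compare each $u_n$ with the value of $u$ at a point of this set in $W_k$ at distance less than $l_i$. The Cauchy–Schwarz inequality then gives

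$$\varepsilon\le2l_i\Big(\beta_k^*\Lambda_k^2(\varepsilon)+\sqrt{2\beta_k^*}\Big),$$

so (3.3) holds.

We now derive explicit conditions from Theorem 3.1.

**Corollary 3.1.** *Let $H\ne\{0\}$ and assume (1.1). For every problem in $H$ and all $q$-admissible parameters:*

*(i) if $q_n/\beta_n\to\infty$, then $x_n\to z$ in mean square;*

*(ii) if $q_n/(\beta_n\log t_n)\to\infty$, then $x_n\to z$ almost surely.*

*If $q_n/\beta_n$ is nondecreasing, each condition is also necessary for its conclusion to hold for all problems and all $q$-admissible parameters.*

**Proof.** Put $\tau_n=q_n/\beta_n$. By (2.2), the condition in (i) implies (3.3). The condition in (ii) implies $\Lambda_k^p(\varepsilon)\ge2\log k$ for large $k$, and hence (3.2).

Now let $\tau_n$ be nondecreasing and $0<\varepsilon\le1/2$. For either value of $p$, (2.2) gives $\Lambda_k^p(\varepsilon)\le\varepsilon\tau_{n_{k+1}}$ for large $k$. Thus (3.3) forces $\tau_n\to\infty$.

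Under (3.2), the series $\sum_ke^{-\varepsilon\tau_{n_k}}$ converges. Its terms are nonincreasing, so $(k+1)e^{-\varepsilon\tau_{n_k}}\to0$. Therefore $\varepsilon\tau_n\ge\log(k+1)\ge\log t_n$ for $n\in W_k$ and large $k$. Since $\varepsilon$ is arbitrarily small, $\tau_n/\log t_n\to\infty$. ∎

Conditions (1.3) imply (1.4) with $q_n\equiv1$, so part (i) contains the theorem of [10]. For $\beta_n=1/(n+2)$, the two conditions become $nq_n\to\infty$ and $nq_n/\log\log n\to\infty$.

**Corollary 3.2.** *Assume (1.1). Let $i_0,i_1,\dots$ be independent with $\mathbb P(i_n=i)=\pi_i>0$ for all $i\ge1$, where $\sum_{i\ge1}\pi_i=1$. Let $r_n$ be nonrandom with $\inf r_n>0$. For a problem in $H\ne\{0\}$ with $K=H$, define*

$$x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)J^{A_{i_n}}_{r_n}x_n. \tag{3.12}$$

*Then $x_n\to z$ in mean square. If $\beta_n\log n\to0$, then $x_n\to z$ almost surely. If $\beta_n$ is nonincreasing and $\beta_n\log n\not\to0$, there is such a problem for which $\{x_n\}$ diverges almost surely.*

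**Proof.** Condition (1.4) holds with $q_n\equiv1$, and $t_n\le n$. The two convergence assertions thus follow from Corollary 3.1.

Suppose that $\beta_n$ is nonincreasing and that $\beta_n\log n\ge\delta>0$ for infinitely many $n$. For large such $n$, we have $t_n\ge n\beta_n\ge\sqrt n$, and so $\beta_n\log t_n\ge\delta/2$. By the preceding proof, the series (3.2) with $p=1$ diverges for some $\varepsilon\le1/2$.

Choose $i$ with $\pi_i\le\varepsilon/16$. Let $A_i$ be the normal cone operator of $\{h\}^\perp$, let all other operators be zero, and take the remaining data from Step 4. The resulting process has the same law as that of Case 1 with $c=\pi_i$, and that construction works in any dimension. Hence $\limsup\|x_n-z\|>0$ almost surely. By mean-square convergence, a subsequence tends to $z$ almost surely, so $\{x_n\}$ almost surely has no limit. ∎

Finally, we show that the dependence on the dimension in Theorem 3.1 is real, even for the scheme (3.12).

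**Example 3.1.** Let $\pi_i=2^{-i}$, $r_n=1$, and $q_n=1$. We build $\{\beta_n\}$ in stages $s=1,2,\dots$. Stage $s$ consists of $2^{12s^4}$ blocks, and each block consists of $s$ groups. A group is one term $1/(2s)$ followed by $2^s$ terms $1/(2^{s+1}s)$. Every group has sum $1/s$. Thus (1.1) holds, and the blocks are exactly the windows.

Let $0<\varepsilon\le1$ and let $W_k$ belong to stage $s$. If $2/s<\varepsilon^2/10$, the interval in Lemma 2.3 contains a whole group. Hence $\Lambda_k^1(\varepsilon)\ge\varepsilon2^s/8$. Since

$$\sum_s2^{12s^4}e^{-\varepsilon2^s/8}<\infty,$$

the scheme (3.12) converges almost surely for every problem in every finite-dimensional space.

Now let $\dim H=\infty$, and take $K,B,\gamma,f,x_0$ as in Step 4. For $s\ge1$ and $0\le j\le2s$, let $A_{s^2+j}$ be the normal cone operator with resolvent $Q_{s,j/(2s)}$. This defines all $A_i$, and $z=0$.

In a window $W_k$ of stage $s$, let $Y_k$ be the set of the first indices of its $s$ groups, and put

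$$\theta_n=\Big(1-\frac{\operatorname{dist}(n,Y_k)}{2s}\Big)^+ .$$

At most $4s^2$ values of $\theta$ are nonzero. At most $4s^2$ of its increments are nonzero, and each of these has modulus $1/(2s)$. Hence $\theta\in U_k^2$, and clearly $\sum_{W_k}\beta_n\theta_n\ge1/2$.

Let $\Gamma_k$ be the event that $i_n=s^2+2s\theta_n$ for all $n\in W_k$ with $\theta_n>0$, and that $i_n\notin[s^2,s^2+2s]$ for all other $n\in W_k$. For large $s$,

$$\mathbb P(\Gamma_k)\ge2^{-4s^2(s^2+2s)}\big(1-2^{1-s^2}\big)^{s(2^s+1)}\ge\tfrac12\,2^{-12s^4}.$$

These events are independent and $\sum_k\mathbb P(\Gamma_k)=\infty$, so infinitely many of them occur almost surely. Lemma 2.4 with $\delta=1/2$ gives $\limsup\|x_n\|\ge e^{-5}/32$ almost surely. Thus $\{x_n\}$ diverges almost surely, although it converges to $0$ in mean square.
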